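\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{\bf Leverage Effects in High-Dimensional Score-Driven Factor Models:
Minimax Rates for the Rotation and Oracle Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study approximate factor models whose dynamics jump when the latent factors cross a hyperplane. The leading case is the score-driven conditional variance model with leverage effects. The factors are strong, stationary and independent of weakly dependent idiosyncratic components, and the mean jump has one sign along each hyperplane. With $N$ series and $T$ periods, we estimate the direction of each hyperplane at rate $T^{-1}+T^{-1/2}N^{-1/4}+N^{-1}$. If every factor has leverage, this recovers the rotation up to scale and order, faster than $T^{-1/2}$ whenever $\sqrt T/N\to0$. In the Gaussian leverage model with diagonal coefficients, no estimator improves on the first two terms, nor on the third if another factor is Gaussian white noise. Wald inference on the directions is valid when $T^{2/3}\ll N\ll T^2$. An example shows that the same jump can make the usual two-step quasi maximum likelihood estimator err by order $N^{-1/2}$. For Gaussian updates, leverage in every factor, finite fourth moments and $N\ge T^{1/2+\varepsilon}$, a trimmed estimator is asymptotically equivalent, up to scale and order, to maximum likelihood on the true factors.
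\end{abstract}

\section{Introduction}

We ask how precisely a large panel determines the orientation of its latent factors when their dynamics are discontinuous. The question comes from \citet{BD}, who give the factors of an approximate factor model the score-driven dynamics of \citet{Creal} and \citet{Harvey}. They extract the factors by Principal Components (PC) and then apply Quasi Maximum Likelihood (QML). Since PC recovers the factors only up to an invertible matrix, their limit theory is centered at an unknown transformation of the true parameter, and it cannot be used directly for inference on that parameter.

To model leverage, they multiply the score by the indicator of a negative factor. The score does not vanish where the factor does. Hence, unlike in \citet{GJR}, the conditional variance jumps when a factor changes sign. This has two opposite effects. Periods in which a factor is close to zero carry very precise information on the rotation. They are also the periods in which the estimated factor may have the wrong sign.

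We obtain three sets of results. First, we construct an estimator of the hyperplanes across which the dynamics jump. Its angular error is of order
\begin{equation}\label{eq:rate}
\rho_{NT}=\frac1T+\frac1{T^{1/2}N^{1/4}}+\frac1N .
\end{equation}
It needs strong stationary factors, independent of weakly dependent idiosyncratic components, and a statistic whose mean jump has one sign along each hyperplane. It needs no parametric model and no moments of the factors. When every factor has leverage and $\sqrt T/N\to0$, the rotation is thus estimated, up to scale and order, with error $\op(T^{-1/2})$. When $T^{2/3}\ll N\ll T^2$, a Wald statistic for each direction has a chi-square limit.

Second, we prove matching lower bounds in the Gaussian leverage model with diagonal coefficient matrices, even when the law of the factors is known. The first two terms of \eqref{eq:rate} are always unavoidable in that model. The third is unavoidable if another factor is Gaussian white noise.

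Third, we turn to the parameters of the dynamics. \citet[Appendix B]{BD} state that their theory, which gives root-$T$ normality when $\sqrt T/N\to0$, carries over to the leverage model. We show by a one-factor example that it does not: the error can be of order $N^{-1/2}$. We then combine the estimated rotation with a trimmed likelihood. For Gaussian updates, leverage in every factor, finite fourth moments and $N\ge T^{1/2+\varepsilon}$, the result is asymptotically equivalent, up to scale and order, to maximum likelihood on the true factors.

\paragraph{Related literature.}
Inference in approximate factor models is usually stated for factors aligned by a matrix that comes from the PC normalization \citep{Bai,BaiNg,Jiang,Zhang}. In fixed dimension, it is known that conditional heteroskedasticity can identify the rotation \citep{Sentana,Weide}, and that score-driven dynamics can reduce the indeterminacy \citep{Buccheri}. What is new here is the rate, its dependence on $N$, and its optimality.

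The closest work is \citet{LLSS}, who estimate by least squares a two-regime regression whose regimes depend on PC factors. For a jump of order $T^{-\varphi}$, their threshold estimator has error of order $(NT^{1-2\varphi})^{-1/3}+T^{-(1-2\varphi)}$. As $\varphi\downarrow0$, this becomes $(NT)^{-1/3}+T^{-1}$. For a fixed jump, \eqref{eq:rate} is of smaller order throughout $\sqrt T\ll N\ll T^2$. At $N=T$ it is $T^{-3/4}$, against $T^{-2/3}$. We are not aware of an earlier lower bound for this problem that depends on $N$.

With an observed threshold variable, the rate $T^{-1}$ is due to \citet{Chan}, and \citet{SeoLinton} obtain a normal limit by smoothing. \citet{Neumann} and \citet{GTZ} study jumps under a known, fixed blur, whereas ours is unknown and shrinks with $N$. Our estimators use four existing ideas: locating a jump with a kernel contrast \citep{Canny,Muller}, refining the location over decreasing bandwidths \citep{Bergholm}, computing projection weights on an initial subsample \citep{FanLiao}, and discarding observations near a threshold \citep{Barreca}.

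Sections \ref{sec:model} and \ref{sec:est} present the model and the estimators. Section \ref{sec:theory} states the assumptions and results. Proofs and auxiliary lemmas are in the Appendix. The paper contains no simulations.

\paragraph{Basic notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathsf e_j$ for the $j$th unit vector. The angle between the lines spanned by $a$ and $b$ is $\angle(a,b)$, set to $\pi/2$ if either vector is zero. Inequalities between matrices are entrywise, and $a_T\ll b_T$ means $a_T/b_T\to0$.

\section{Model}\label{sec:model}

For $t=1,\dots,T$ we observe the $N$-dimensional vector
\begin{equation}\label{eq:panel}
x_t=\Lambda F_t+e_t,
\end{equation}
and possibly a further variable $y_t$. The loadings $\Lambda$ are nonrandom. The number $r$ of factors is fixed and known, with $r\ge2$ except in Proposition \ref{prop:fail}.

\paragraph{Time-varying variances with leverage.}
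The model of \citet[Appendix B]{BD} is
\begin{equation}\label{eq:lev}
F_t=\Sigma_t^{1/2}v_t,\qquad \Sigma_t=\diag(\sigma_t^2),\qquad
\sigma^2_{t+1}=\delta+\Phi\sigma_t^2+\{K+\Upsilon I(F_t)\}u_t,
\end{equation}
where $I(f)=\diag(\one\{f_1\le0\},\dots,\one\{f_r\le0\})$ and $u_{jt}=\varpi_tF_{jt}^2-\sigma_{jt}^2$. The $v_t$ are i.i.d. For \emph{Gaussian updates}, $v_t$ is standard normal and $\varpi_t=1$. For \emph{Student's $t$ updates}, $v_t$ is multivariate $t$ with $\nu>2$ degrees of freedom and identity covariance, and $\varpi_t=(\nu+r)/(\nu-2+F_t\tp\Sigma_t^{-1}F_t)$. We write $\theta=(\delta,\Phi,K,\Upsilon)$ and require the true value $\theta_0$ to satisfy
\begin{equation}\label{eq:par}
\delta>0,\quad K\ge0,\quad \Upsilon\ge0,\quad \Phi-K-\Upsilon\ge0,\quad
\text{the spectral radius of $\Phi$ is below one.}
\end{equation}
Factor $j$ \emph{has leverage} if $\Upsilon\mathsf e_j\ne0$. When $F_{jt}$ crosses zero from below, $\sigma_{t+1}^2$ jumps by $\sigma_{jt}^2\Upsilon\mathsf e_j$.

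For a general matrix $H$, the process $HF_t$ does not follow \eqref{eq:lev}, because $H\Sigma_tH\tp$ is not diagonal and the signs change. The rotation must therefore be estimated. Order and scale remain free: for a positive diagonal $D$, the process $DF_t$ follows \eqref{eq:lev} with parameter
\[
r_D(\theta)=(D^2\delta,\ D^2\Phi D^{-2},\ D^2KD^{-2},\ D^2\Upsilon D^{-2}).
\]

\paragraph{Regime boundaries.}
More generally, we let the conditional law of $(F_{t+1},y_{t+1})$ jump when $F_t$ crosses one of the distinct unknown hyperplanes
\[
\mathcal B_j=\{f\in\R^r:\alpha_j\tp f=\gamma_j\},\qquad \|\alpha_j\|=1,\qquad j=1,\dots,n_B.
\]
We look for weights $\widehat w_j\in\R^N$ such that the common component of $\widehat w_j\tp x_t$ is proportional to $\alpha_j\tp F_t$. The loss is $\angle(\Lambda\tp\widehat w_j,\alpha_j)$. In \eqref{eq:lev} we have $\alpha_j=\mathsf e_j$, and the loss measures how much of the other factors enters the estimate of factor $j$.

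\section{Estimation}\label{sec:est}

\paragraph{Factors.}
Let $m=\lceil\sqrt T\rceil$, and let $\widehat P$ contain $r$ leading orthonormal eigenvectors of $\sum_{t\le m}x_tx_t\tp$. For $t>2m$ put
\begin{equation}\label{eq:Z}
Z_t=N^{-1/2}\widehat P\tp x_t=HF_t+\eta_t,\qquad
H=N^{-1/2}\widehat P\tp\Lambda,\qquad \eta_t=N^{-1/2}\widehat P\tp e_t.
\end{equation}
In these coordinates, boundary $j$ is $\{z:a_j\tp z=c_j\}$, where
\[
\vartheta_j=(a_j,c_j)=(H^{-\top}\alpha_j,\gamma_j)/\|H^{-\top}\alpha_j\|.
\]

\paragraph{Boundaries and rotation.}
Fix a function $g$ with values in $[0,1]$ and a smooth, compactly supported $\omega:\R^r\to[0,1]$. Set $Y_t=\omega(Z_t)g(Z_{t+1},y_{t+1})$. Let $\kappa$ be smooth, even and supported in $[-1,1]$, with $\kappa(0)=1$, $\kappa''(0)<0$ and $\kappa<1$ off zero. Put $k=-\kappa'$. For $\vartheta=(a,c)$ with $\|a\|=1$ define
\[
Q_h(\vartheta)=\frac1{nh}\sum_{t=2m+1}^{T-1}Y_t\,k\Big(\frac{a\tp Z_t-c}{h}\Big),\qquad n=T-1-2m.
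\]
For a constant $C_0$, the bandwidths are
\[
h_l=2^lh_0,\qquad h_0=\max(C_0N^{-1/2},T^{-1}).
\]
Let $\bar h$ be the smallest $h_l$ with $h_l\ge1/\log T$. The estimator has two stages.
\begin{enumerate}
\item \emph{Detection.} Maximize $Q_{\bar h}$. If the maximum is below $\bar h^{1/2}$, stop. Otherwise record a maximizer $\vartheta$, remove the open balls of radius $\bar h^{1/4}$ around $\vartheta$ and $-\vartheta$, and repeat on what remains.
\item \emph{Refinement.} For each recorded point, go through $h=\bar h/2,\bar h/4,\dots,h_0$. At each step, replace the current point by a maximizer of $Q_h$ within distance $3h$ of it.
\end{enumerate}
Call the results $\widehat\vartheta_j=(\widehat a_j,\widehat c_j)$, and put $\widehat w_j=N^{-1/2}\widehat P\widehat a_j$.

\paragraph{Score-driven parameters.}
Suppose that the updates are Gaussian and that $r$ boundaries have been found. Let $\check F_{jt}=\widehat w_j\tp x_t$, $L=\lceil\log^2T\rceil$ and $\tau=\log^{-3}T$. Let $\varsigma_t(\theta)$ be the vector of variances obtained by running the recursion in \eqref{eq:lev} on $\check F_{t-L},\dots,\check F_{t-1}$, starting from $\delta$. Take a smooth $\chi:\R\to[0,1]$ equal to zero on $[-1,1]$ and to one outside $[-2,2]$. The trimmed QML estimator $\widehat\theta$ maximizes, over a compact set $\Theta$,
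\begin{equation}\label{eq:trim}
\mathcal L(\theta)=-\frac1{2T}\sum_{t=2m+L+1}^T\pi_t\sum_{j=1}^r\Big\{\log\varsigma_{jt}(\theta)+\frac{\check F_{jt}^2}{\varsigma_{jt}(\theta)}\Big\},
\qquad \pi_t=\prod_{l=1}^L\prod_{j=1}^r\chi\Big(\frac{\check F_{j,t-l}}{\tau}\Big).
\end{equation}
A period is thus dropped when its filter depends on a doubtful sign.

\section{Asymptotic theory}\label{sec:theory}

Limits are taken as $N,T\to\infty$ with $\log N\le T^{1/4}$. We let $\F_t$ be the history up to time $t$ of a fixed stationary ergodic process that has $(F_t,y_t)$ among its coordinates.

\subsection{Rate of convergence of the estimated boundaries and rotation}

\begin{assumption}\label{as:panel}
For a fixed $M\ge7$:
(i) the eigenvalues of $\Lambda\tp\Lambda/N$ lie in $[1/M,M]$;
(ii) $\{e_t\}$ is strictly stationary, has mean zero and is independent of $\F_\infty$;
(iii) $\sum_{l\in\mathbb Z}\|\E[e_te_{t-l}\tp]\|\le M$, $\sup_{\|w\|=1}\E[(w\tp e_t)^4]\le M$, and $\operatorname{Var}(e_s\tp e_t)\le MN$ for all $s,t$;
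(iv) the $\beta$-mixing coefficients of $\{e_t\}$ satisfy $\beta(l)\le MN\exp(-l/M)$ for $l\ge1$.
\end{assumption}

Let $\mathcal C_N$ be the class of loadings and idiosyncratic laws satisfying Assumption \ref{as:panel}. Theorems \ref{thm:rate}, \ref{thm:wald} and \ref{thm:qml} hold along every sequence in these classes, hence uniformly over them. No cross-sectional independence or central limit theorem is assumed.

\begin{assumption}\label{as:jump}
(i) Given $\F_{t-1}$, $F_t$ has a density $p_t$ bounded by a constant.
(ii) For $i=1,2$, an $r\times r$ matrix $G$ and $\zeta\in\R^r$, let
\[
q_{t,i}(f;G,\zeta)=p_t(f)\,\E\big[g(GF_{t+1}+\zeta,y_{t+1})^i\mid\F_{t-1},F_t=f\big].
\]
For each $R$, these functions are Lipschitz in $(f,G,\zeta)$, with a nonrandom constant, when $\|f\|,\|G\|\le R$ and $f$ stays in one component of $\R^r\setminus\bigcup_j\mathcal B_j$.
(iii) For each $j$, each invertible $G$ and almost every point of $\mathcal B_j$, the limit of $\E[q_{t,1}(\cdot\,;G,0)]$ from the side $\alpha_j\tp f>\gamma_j$ is strictly larger than the limit from the other side.
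(iv) $\omega>0$ on the closed centered ball of radius $\sqrt M\max_j|\gamma_j|$.
\end{assumption}

\begin{prop}\label{prop:lev}
Under \eqref{eq:par}, with Gaussian or Student's $t$ updates, \eqref{eq:lev} has a stationary ergodic solution. It satisfies Assumption \ref{as:jump} with $g(z)=1-\exp(-\|z\|^2/2)$, any $\omega$ with $\omega(0)>0$, and one boundary $(\alpha_j,\gamma_j)=(\mathsf e_j,0)$ for each factor that has leverage.
\end{prop}

Another example is the two-regime regression $y_{t+1}=\mu(F_t)+\varkappa\one\{\alpha\tp F_t>\gamma\}+\varepsilon_{t+1}$, with $\mu$ Lipschitz, $\varkappa>0$ and $\varepsilon_{t+1}$ independent of $\F_t$. If the $p_t$ are uniformly bounded and Lipschitz, parts (i)--(iii) hold with $g$ the logistic function of $y$.

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:panel} and \ref{as:jump} hold, and let $C_0$ exceed a constant that depends only on $M$ and $\kappa$. With probability tending to one, exactly $n_B$ boundaries are found. After relabelling, for every $j$,
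\[
\|\widehat a_j-a_j\|=\Op(\rho_{NT}),\qquad \angle(\Lambda\tp\widehat w_j,\alpha_j)=\Op(\rho_{NT}).
\]
If $e_t$ and $-e_t$ have the same law, then also $|\widehat c_j-c_j|=\Op(\rho_{NT})$.
\end{theorem}

\begin{remark}\label{rem:rot}
Suppose that every factor in \eqref{eq:lev} has leverage. Then
\[
(\widehat w_1,\dots,\widehat w_r)\tp\Lambda=D+\Op(\rho_{NT}),\qquad D=\diag\big(\|H^{-\top}\mathsf e_j\|^{-1}\big)_{j\le r}.
\]
Each factor is recovered with its correct sign, and only scale and order remain free. The rate has three regimes:
\[
\rho_{NT}\asymp
\begin{cases}
N^{-1}, & N\le T^{2/3},\\
T^{-1/2}N^{-1/4}, & T^{2/3}\le N\le T^2,\\
T^{-1}, & N\ge T^2.
\end{cases}
\]
In the middle regime, the first step blurs the boundary over a width $N^{-1/2}$. About $TN^{-1/2}$ observations fall in the blurred layer, and averaging them divides this width by $(TN^{-1/2})^{1/2}$.
\end{remark}

\subsection{Minimax lower bounds}

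\begin{theorem}\label{thm:lower}
Let the factors be the stationary solution of \eqref{eq:lev}--\eqref{eq:par} with Gaussian updates and diagonal $\Phi,K,\Upsilon$. There is $c>0$ such that, for all large $N$ and $T$,
\[
\inf_{\widehat w}\ \sup_{\mathcal C_N}\ \Pp\big(\angle(\Lambda\tp\widehat w,\mathsf e_1)\ge c\varrho\big)\ge\frac14
\]
in each of the following cases:
(a) $\varrho=T^{-1}+T^{-1/2}N^{-1/4}$;
(b) $\varrho=\rho_{NT}$, if $\Phi_{22}=0$, so that the second factor is Gaussian white noise;
(c) $\varrho=T^{-1/2}$, if $\Upsilon_{11}=\Upsilon_{22}=0$.
The infimum is over all functions of $x_1,\dots,x_T$, which may also depend on $\theta_0$.
\end{theorem}

When $\Upsilon_{11}>0$, Theorems \ref{thm:rate} and \ref{thm:lower} show that $\rho_{NT}$ is the exact minimax rate, without logarithmic factors, if $N\ge T^{2/3}$ or $\Phi_{22}=0$. We do not know whether the term $N^{-1}$ is needed when every factor has leverage. Part (c) shows that the gain over $T^{-1/2}$ comes from the jump, since heteroskedasticity alone cannot deliver it.

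\subsection{Asymptotic inference on the directions}

Fix $j$, and let $\widehat V$ complete $\widehat a_j$ to an orthogonal matrix. Put $\widehat u_t=(\widehat a_j\tp Z_t-\widehat c_j)/h_0$, $\widehat z_t=(1,Z_t\tp\widehat V)\tp$, and
\[
\widehat{\mathcal H}=\sum_{t=2m+1}^{T-1}Y_tk''(\widehat u_t)\widehat z_t\widehat z_t\tp,\qquad
\widehat{\mathcal S}=\sum_{t=2m+1}^{T-1}Y_t^2k'(\widehat u_t)^2\widehat z_t\widehat z_t\tp .
\]
Let $\widehat\Omega$ be the lower right $(r-1)\times(r-1)$ block of $h_0^2\widehat{\mathcal H}^{-1}\widehat{\mathcal S}\widehat{\mathcal H}^{-1}$.

\begin{theorem}\label{thm:wald}
Under the conditions of Theorem \ref{thm:rate}, if $T^{2/3}\ll N\ll T^2$, then
\[
a_j\tp\widehat V\widehat\Omega^{-1}\widehat V\tp a_j\Rightarrow\chi^2_{r-1}.
\]
\end{theorem}

Inverting this statistic gives a confidence set for the combination of PCs that isolates $\alpha_j\tp F_t$. It requires neither a long-run variance estimator nor an estimator of the idiosyncratic covariance.

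\subsection{Asymptotic properties of estimated score-driven parameters}

We first consider the usual two-step estimator $\widehat\theta^{PC}$. It maximizes the untrimmed Gaussian quasi-likelihood of the full-sample PC over a compact set with $\theta_0$ in its interior.

\begin{prop}\label{prop:fail}
Let $r=1$, let all loadings equal one, and let the idiosyncratic components be i.i.d.\ standard normal and independent of the factor. Let the factor be the stationary solution of \eqref{eq:lev} with Gaussian updates and $\theta_0=(1,3\epsilon,\epsilon,\epsilon)$, where $\epsilon>0$ is a sufficiently small constant. Give the PC its correct overall sign. If $\sqrt T\ll N\ll T$, there is $c>0$ such that
\[
\liminf\ \Pp\big(\|\widehat\theta^{PC}-\theta_0\|\ge cN^{-1/2}\big)\ge\tfrac12 .
\]
The same holds with $\theta_0$ replaced by $r_{\widehat H}(\theta_0)$, where $\widehat H$ is the alignment of \citet{BD}.
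\end{prop}

Thus $\sqrt T\{\widehat\theta^{PC}-r_{\widehat H}(\theta_0)\}$ is not bounded in probability, although $\sqrt T/N\to0$. The cause is that a fraction of order $N^{-1/2}$ of the signs is wrong. Trimming removes this effect.

\begin{assumption}\label{as:qml}
(i) The factors are the stationary solution of \eqref{eq:lev}--\eqref{eq:par} with Gaussian updates. Each has leverage, the true $K$ is nonsingular, and $\E\|F_t\|^4<\infty$.
(ii) The matrices $\Phi,K,\Upsilon$ are either all unrestricted or all diagonal. On $\Theta$, the spectral radius of $\Phi$ is below one, and $\delta$ and the free entries of $K$, $K+\Upsilon$, $\Phi-K$ and $\Phi-K-\Upsilon$ are strictly positive.
(iii) $\Theta$ is compact and invariant under relabelling of the factors. Its interior contains $r_D(\theta_0)$ for every diagonal $D$ with entries in $[(2M)^{-1/2},M^{1/2}]$.
\end{assumption}

Let $\ell_t(\theta)$ be the log-likelihood contribution computed from the true factors and the stationary filter, and let $\mathcal I=\E[\nabla\ell_t(\theta_0)\nabla\ell_t(\theta_0)\tp]$.

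\begin{theorem}\label{thm:qml}
Let Assumptions \ref{as:panel} and \ref{as:qml} hold, with $g,\omega$ as in Proposition \ref{prop:lev} and $C_0$ as in Theorem \ref{thm:rate}. Suppose that $N\ge T^{1/2+\varepsilon}$ for some $\varepsilon>0$. Then $\mathcal I$ is nonsingular and, after relabelling, with $D$ as in Remark \ref{rem:rot},
\[
\sqrt T\{r_D^{-1}(\widehat\theta)-\theta_0\}
=\mathcal I^{-1}\frac1{\sqrt T}\sum_{t=1}^T\nabla\ell_t(\theta_0)+\op(1)\Rightarrow\mathcal N(0,\mathcal I^{-1}).
\]
\end{theorem}

\begin{remark}
This is the expansion of the maximum likelihood estimator for observed factors. Neither the latency of the factors nor the unknown rotation has a first-order cost. The map $r_D$ leaves the diagonal entries of $\Phi$, $K$ and $\Upsilon$ unchanged. Inference on the own persistence and leverage of each factor therefore involves no unknown transformation.
\end{remark}

\appendix
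\section{Proofs}

The constants $C,c>0$ may change from line to line and do not depend on $N$, $T$ or $h$. Except in the proofs of Theorem \ref{thm:lower} and Proposition \ref{prop:fail}, we make two reductions.

The joint law of $(e_t)_{t\le m}$ and $(e_t)_{t>2m}$ is within total variation distance $\beta(m)\to0$ of the product law, so we take these blocks to be independent. By Lemma \ref{lem:pilot}, we also restrict all expectations to the event that the singular values of $H$ lie in $[(2M)^{-1/2},M^{1/2}]$. This event depends only on $x_1,\dots,x_m$.

Put $\G_t=\F_t\vee\sigma(e_s:s\in\mathbb Z)$. For $t>2m$, the matrix $H$ and all the $\eta_s$ are $\G_{t-1}$-measurable. Moreover, $\E\|\eta_t\|\le CN^{-1/2}\le Ch_0$.

\emph{Local coordinates.} Fix $j$, and let $V$, a measurable function of $H$, complete $a_j$ to an orthogonal matrix. For $w\in\R^{r-1}$ put $\bar w=(1,w\tp)\tp$ and $z_w=c_ja_j+Vw$. For $b=(b_0,b_1\tp)\tp\in\R^r$ put
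\[
\vartheta(b)=\frac{(a_j-hVb_1,\ c_j+hb_0)}{(1+h^2\|b_1\|^2)^{1/2}}.
\]
On bounded sets, $\|\vartheta(b)-\vartheta(b')\|=h\|b-b'\|\{1+O(h)\}$. If $(a,c)=\vartheta(b)$ and $z=z_w+hua_j$, then
\begin{equation}\label{eq:arg}
\frac{a\tp z-c}{h}=\frac{u-b\tp\bar w}{(1+h^2\|b_1\|^2)^{1/2}}.
\end{equation}
Write $Q_h(\vartheta(b))=n^{-1}\sum_t\xi_t(b)$.

Let $\tilde q_{t,i}(z;\zeta)=|\det H|^{-1}q_{t,i}(H^{-1}z;H,\zeta)$. Let $q^\pm_{t,i}(w)$ be the limits of $\omega^i\tilde q_{t,i}(\cdot\,;0)$ at $z_w$ from the sides $\pm(a_j\tp z-c_j)>0$. Define $\bar q_i^\pm$ in the same way, with the function $q_{t,i}$ replaced by its mean at nonrandom arguments. Put
\begin{gather*}
J_t=q^+_{t,1}-q^-_{t,1},\qquad J=\bar q_1^+-\bar q_1^-,\qquad
\kappa_h(v)=\E[\kappa(v-a_j\tp\eta_t/h)\mid\widehat P],\\
\Gamma_h(b)=\int\frac1n\sum_tJ_t(w)\,\kappa_h(b\tp\bar w)\,dw,\qquad
\mathcal R_h(b)=Q_h(\vartheta(b))-\Gamma_h(b).
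\end{gather*}
Finally, $\|\cdot\|_B$ is the $C^2$ norm on $\{\|b\|\le B\}$, and $d_j(\vartheta)=\min_\pm\|\vartheta\pm\vartheta_j\|$.

\subsubsection*{Proof of Proposition \ref{prop:lev}}

Since $I(F_t)=I(v_t)$, the recursion is $\sigma_{t+1}^2=\delta+A_t\sigma_t^2$, where
\[
A_t=\Phi+\{K+\Upsilon I(v_t)\}\diag(\varpi_tv_{jt}^2-1)_{j\le r}.
\]
The $A_t$ are i.i.d.\ and nonnegative by \eqref{eq:par}. We have $\E[\varpi_tv_{jt}^2]=1$. In the Student case this holds because $\varpi_tv_{jt}^2/(\nu+r)$ has a Beta$(1/2,(\nu+r-1)/2)$ law. The signs of $v_t$ are independent of its absolute values, so $\E[A_t]=\Phi$. Hence $\sigma^2_{t+1}=\sum_{l\ge0}A_t\cdots A_{t-l+1}\delta$ converges in $L_1$ and gives a stationary ergodic solution. Let $\F_t$ be the history of $(F_t,v_t)$.

Because $\sigma_t^2\ge\delta$, the density $p_t$ is uniformly Lipschitz and $p_t\le C/\max_j\sigma_{jt}$. Let $f$ range over a bounded part of one cell. There $\Upsilon I(f)$ is constant, so $\Sigma_{t+1}^{1/2}$ is Lipschitz in $f$ with a nonrandom constant, and $\|\Sigma_{t+1}^{1/2}\|\le C\max_j\sigma_{jt}$. The functions $g$ and $g^2$ are Lipschitz, and $\E\|v_t\|<\infty$. Hence $\E_v[g(G\Sigma_{t+1}^{1/2}v+\zeta)^i]$ is $C$-Lipschitz in $(f,\zeta)$ and $C\max_j\sigma_{jt}$-Lipschitz in $G$. Multiplication by $p_t$ gives parts (i) and (ii).

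Write $v$ as $\sqrt W$ times an independent standard normal vector, with $W=1$ in the Gaussian case. Then
\[
\E_v[g(G\Sigma^{1/2}v)]=1-\E\big[\det(I_r+WG\Sigma G\tp)^{-1/2}\big].
\]
For invertible $G$, this is strictly increasing in each diagonal entry of $\Sigma$. Crossing $\{f_j=0\}$ from below adds the nonzero nonnegative vector $\sigma_{jt}^2\Upsilon\mathsf e_j$ to $\sigma_{t+1}^2$, and $p_t$ is continuous and positive. This gives (iii). Part (iv) is immediate. \qed

\subsubsection*{Proof of Theorem \ref{thm:rate}}

We work on the event of Lemma \ref{lem:curv}. Suppose that $\widehat b$ maximizes $Q_h(\vartheta(b))$ over a subset of $\{\|b\|\le B\}$ containing $b_h^*$, where $B\ge1$. Then
\[
c\min(\|\widehat b-b_h^*\|^2,1)\le\Gamma_h(b_h^*)-\Gamma_h(\widehat b)\le\mathcal R_h(\widehat b)-\mathcal R_h(b_h^*)\le C\|\mathcal R_h\|_B\|\widehat b-b_h^*\|.
\]
As $\|\widehat b-b_h^*\|\le2B$, this and Lemma \ref{lem:local} give
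\begin{equation}\label{eq:basic}
\|\widehat b-b_h^*\|\le C_B\|\mathcal R_h\|_B,\qquad \E\|\mathcal R_h\|_B\le C_B\{h+(Th)^{-1/2}\}.
\end{equation}

\emph{Detection.} Note that $\bar h\to0$ and $T\bar h\to\infty$, and that the $2n_B$ points $\pm\vartheta_j$ are at least $c$ apart. Suppose that the points recorded so far are within $\bar h$ of distinct $\vartheta_j$, and that some boundary has not been found. Its point $\vartheta(b^*_{\bar h})$ has not been removed. By Lemmas \ref{lem:local} and \ref{lem:curv}, the current maximum is therefore at least $c-\op(1)$.

By Lemma \ref{lem:global}, with probability arbitrarily close to one for large $B$, the maximizer is $\pm\vartheta(b)$ with $\|b\|\le B$, in the coordinates of some boundary $j$. This boundary is new, because those already found have had their neighborhoods removed. The minus sign is impossible, since $Q_h$ is odd and $Q_{\bar h}(\vartheta(b))\ge-\op(1)$ uniformly on $\|b\|\le B$ by the same two lemmas. By \eqref{eq:basic} and $\|b^*_{\bar h}\|\le1/4$, the maximizer is within $\bar h$ of $\vartheta_j$, outside an event of vanishing probability.

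Once all boundaries are found, every remaining point has $\min_jd_j\ge\bar h^{1/4}/2$. There $Q_{\bar h}=\Op(\bar h^{3/4})$ by Lemma \ref{lem:global}, so the algorithm stops with probability tending to one.

\emph{Refinement.} Call the step with bandwidth $h$ successful if its output is within $h$ of $\vartheta_j$. If the step with bandwidth $2h$ was successful, the next search ball contains $\vartheta(b_h^*)$ and corresponds to a subset of $\{\|b\|\le6\}$. By \eqref{eq:basic} and Markov's inequality, the probability that step $2h$ succeeds and step $h$ fails is at most $C\{h+(Th)^{-1/2}\}$. Summing two geometric series, the probability that detection succeeds but some step down to $h_l$ fails is at most $C\{\bar h+(Th_l)^{-1/2}\}$.

Fix a large $A$. If $Th_0<A$, take the smallest $h_l$ with $Th_l\ge A$. The later steps move the point by at most $3h_l$ in total. Hence $\|\widehat\vartheta_j-\vartheta_j\|\le4h_l\le8A/T$, outside an event of probability $CA^{-1/2}+o(1)$.

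If $Th_0\ge A$, then outside such an event \eqref{eq:basic} applies to the last step, which is the detection step if $\bar h=h_0$. It gives
\[
\|\widehat\vartheta_j-(a_j,c_j+h_0v_{h_0})\|\le C_Bh_0\|\mathcal R_{h_0}\|_B=\Op\big(h_0^2+(h_0/T)^{1/2}\big)=\Op(\rho_{NT}).
\]
Since $A$ is arbitrary, the bound for $\widehat a_j$ follows. Under symmetry $v_{h_0}=0$, which gives the bound for $\widehat c_j$. Finally, $\Lambda\tp\widehat w_j=H\tp\widehat a_j$, and $H\tp a_j$ is a positive multiple of $\alpha_j$ with norm at least $(2M)^{-1/2}$. \qed

\subsubsection*{Proof of Theorem \ref{thm:lower}}

Let $s=N^{-1/2}$. The factors are mutually independent, and each is serially uncorrelated with mean zero and finite variance.

\emph{The score of one noisy factor.} Consider one factor and drop its index. Let $U=(F_t+s\varepsilon_t)_{t\le T}$, with independent standard normal $\varepsilon_t$, and let $p$ be the smooth density of $U$. Let $\ell$ be the log-density of $(F_1,\dots,F_T)$ given $\sigma_1^2$. Off $\{F_t=0\}$,
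\[
\partial_t\ell=-\frac{v_t}{\sigma_t}+\frac12\sum_{u>t}(v_u^2-1)\frac{\partial_t\sigma_u^2}{\sigma_u^2}.
\]
Here $\partial_t\sigma_u^2=2b_{ut}F_t$ and $\sigma_u^2\ge\delta+b_{ut}F_t^2$, with $0\le b_{ut}\le\Phi^{u-t}$. Each ratio is therefore at most $(\Phi^{u-t}/\delta)^{1/2}$ in absolute value, and $\E[(\partial_t\ell)^2]\le C$.

Put $\phi(x)=\min(|x|/s,1)$. For a smooth compactly supported $\psi$, split
\[
\E[\partial_t\psi(U)]=\E[\phi(F_t)\partial_t\psi(U)]+\E[\{1-\phi(F_t)\}\partial_t\psi(U)].
\]
Integrate the first term by parts in $F_t$. There is no boundary term at the jump, because $\phi(0)=0$. Integrate the second term by parts in $\varepsilon_t$. This gives $\partial_t\log p(U)=\E[S_t\mid U]$, where
\[
S_t=\phi'(F_t)+\phi(F_t)\partial_t\ell-\{1-\phi(F_t)\}\varepsilon_t/s .
\]
Since $\Pp(|F_t|\le s)\le Cs$, we obtain
\begin{equation}\label{eq:score}
\E|\partial_t\log p(U)|\le C,\qquad \E[\{\partial_t\log p(U)\}^2]\le C/s.
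\end{equation}
Without leverage we may take $\phi\equiv1$, and the second bound becomes $C$.

\emph{Parts (a) and (c).} Let $e_t$ be i.i.d.\ $\mathcal N(0,I_N)$ and $\Lambda_\varphi=\sqrt NPO_\varphi$. Here $P$ is a fixed $N\times r$ matrix with orthonormal columns, and $O_\varphi$ rotates the first two coordinates by $\varphi$. These models belong to $\mathcal C_N$. The statistic $sP\tp x_t=O_\varphi(F_t+s\varepsilon_t)$, $t\le T$, is sufficient, and only its first two coordinates matter.

Let $U_1,U_2$ be the first two noisy factor paths, with densities $p^{(1)},p^{(2)}$. Rotations preserve Lebesgue measure, so the $L_1$ norm of the $\varphi$-derivative of the joint density does not depend on $\varphi$. The $L_1$ distance between the laws at $\varphi$ and at $0$ is thus at most
\[
\varphi\,\E\big|U_2\tp\nabla\log p^{(1)}(U_1)-U_1\tp\nabla\log p^{(2)}(U_2)\big|\le C\varphi\min\{T,(T/s)^{1/2}\}.
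\]
The bound $T$ uses independence and the first part of \eqref{eq:score}. The other bound uses the second part and the fact that each path has uncorrelated entries.

Take $\varphi=c\max\{T^{-1},(s/T)^{1/2}\}$, with $c$ so small that the total variation distance is at most $1/2$. For every $w$, we have $\angle(\Lambda_\varphi\tp w,\mathsf e_1)=\angle(\Lambda_0\tp w,O_\varphi\mathsf e_1)$, so the two losses add up to at least $\varphi$. In one of the two models, the loss is therefore at least $\varphi/2$ with probability at least $1/4$. This proves (a). Without leverage, the same argument works with $\varphi=cT^{-1/2}$, which proves (c).

\emph{Part (b).} By (a), it remains to treat $\varrho=N^{-1}$. The second factor is i.i.d.\ $\mathcal N(0,\delta_2)$. Let $\lambda_1,\lambda_2$ be the first two columns of $\Lambda_0$, and let $\varphi=1/(4\delta_2N)$. Replace $\lambda_2$ by $\tilde\lambda_2=\lambda_2+\varphi\lambda_1$, and replace the idiosyncratic covariance by
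\[
I_N+\delta_2(\lambda_2\lambda_2\tp-\tilde\lambda_2\tilde\lambda_2\tp).
\]
For large $N$, its eigenvalues lie in $[1/2,3/2]$ and the new Gaussian model belongs to $\mathcal C_N$. The law of the panel is unchanged. For every $w$ with $\lambda_1\tp w\ne0$, the ratio of the second to the first coordinate of $\Lambda\tp w$ changes by $\varphi$. Hence one of the two losses is always at least $\arctan(\varphi/2)$. \qed

\subsubsection*{Proof of Theorem \ref{thm:wald}}

Now $h=h_0=C_0N^{-1/2}$, so $Th\to\infty$, $Th^3\to0$ and $h\log N\to0$. Write $\widehat\vartheta_j=\vartheta(\widehat b)$ and $b^*=b_h^*$. By the proof of Theorem \ref{thm:rate}, $\widehat b-b^*=\op(1)$ and $\widehat b$ is an interior maximizer with probability tending to one. By Lemmas \ref{lem:local} and \ref{lem:curv}, between $b^*$ and $\widehat b$ the Hessian of $Q_h(\vartheta(b))$ is uniformly $\mathcal H+\op(1)$, where
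\[
\mathcal H=\kappa_h''(v_h)\int J(w)\bar w\bar w\tp dw
\]
has eigenvalues in $[-C,-c]$.

Let $\psi_t=\nabla\xi_t(b^*)$. Since $\nabla\Gamma_h(b^*)=0$, \eqref{eq:pred} gives $n^{-1}\sum_t\E[\psi_t\mid\G_{t-1}]=\op((Th)^{-1/2})$. Put $\psi_t'=\E[\psi_t\mid\G_t]$, $\psi_t''=\psi_t-\psi_t'$, and
\[
\Delta_t=\psi_t'-\E[\psi_t\mid\G_{t-1}]+\psi_{t-1}''.
\]
The $\Delta_t$ are martingale differences bounded by $C/h$, and
\[
(h/n)^{1/2}\sum_t\psi_t=(h/n)^{1/2}\sum_t\Delta_t+\op(1).
\]

We next identify their quadratic variation. By \eqref{eq:env}, $\|\psi_t'\|$ and $\|\psi_t''\|$ are at most $Ch^{-1}\one_t$, and $\E[\psi_t\mid\G_{t-1}]$ is bounded. Also $\E[\one_t\one_{t-1}]\le Ch^2$. All terms of $\Delta_t\Delta_t\tp$ other than $\psi_t'\psi_t'^\top$ and $\psi_{t-1}''\psi_{t-1}''^\top$ thus have bounded $L_1$ norm. Moreover, $(h/n)\sum_t\psi_t'\psi_t''^\top$ is a martingale with variance $O(1/(nh))$. Together with \eqref{eq:second}, this gives
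\[
\frac hn\sum_t\Delta_t\Delta_t\tp=\frac hn\sum_t\psi_t\psi_t\tp+\op(1)=\mathcal S(b^*)+\op(1).
\]

The matrix $\mathcal S(b^*)$ is a function of $\widehat P$, and its eigenvalues lie in $[c,C]$. To see the lower bound, note that $\bar q_2^+\ge c(\bar q_1^+)^2\ge cJ^2$, by the Cauchy--Schwarz inequality, $p_t\le C$ and $g\ge0$. For large $C_0$, both $v_h$ and the variance of $a_j\tp\eta_t/h$ are small, so
\[
\int k'(u-v_h)^2\,\Pp(a_j\tp\eta_t<hu\mid\widehat P)\,du\ge c.
\]
Finally, $\int J^2\bar w\bar w\tp dw$ has eigenvalues at least $c$, by \eqref{eq:slab} and Lemma \ref{lem:curv}(a).

We use the following result of \citet[Theorem 2.3]{McLeish}: the row sums of a martingale difference array converge to $\mathcal N(0,1)$ if the increments are bounded by constants tending to zero and their squares sum to $1+\op(1)$. Apply it to unit linear combinations of $(h/n)^{1/2}\mathcal S(b^*)^{-1/2}\Delta_t$. With the first-order condition, it yields
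\[
(nh)^{1/2}\mathcal S(b^*)^{-1/2}\mathcal H(\widehat b-b^*)\Rightarrow\mathcal N(0,I_r).
\]
The unit vectors may depend on $\widehat P$. Hence $(nh)^{1/2}\widehat b_1$, standardized by the lower right block of $\mathcal H^{-1}\mathcal S(b^*)\mathcal H^{-1}$, converges to $\mathcal N(0,I_{r-1})$.

The Wald statistic does not depend on the choice of $\widehat V$, so take $\widehat V=V+\op(1)$. By \eqref{eq:arg}, \eqref{eq:env} and \eqref{eq:second}, we have $\widehat{\mathcal H}/(nh)=\mathcal H+\op(1)$ and $\widehat{\mathcal S}/(nh)=\mathcal S(b^*)+\op(1)$. Lastly, $\widehat V\tp\widehat a_j=0$ gives $\widehat V\tp a_j=h\widehat V\tp V\widehat b_1$. \qed

\subsubsection*{Proof of Proposition \ref{prop:fail}}

Let $s=N^{-1/2}$. In this proof, $\eta_t\sim\mathcal N(0,s^2)$ is the cross-sectional mean of $e_t$, and $U_t=F_t+\eta_t$. Constants do not depend on $\epsilon$.

\emph{The principal component.} Let $X$ and $E$ be the $T\times N$ data and error matrices. Then $XX\tp/N=UU\tp+A$, where $A$ is positive semidefinite and $\|A\|\le\|E\|^2/N=\Op(T/N)$. The PC $\widehat F$ is the leading eigenvector, with squared norm equal to the eigenvalue $\lambda\ge\|U\|^2$. Therefore
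\[
\widehat F=\gamma U+A\widehat F/\lambda,\qquad \gamma^2=1-\widehat F\tp A\widehat F/\lambda^2,
\]
and the correct sign is $\gamma>0$. It follows that
\begin{equation}\label{eq:pc}
T^{-1}\|\widehat F-U\|^2=\Op(N^{-2}).
\end{equation}
Also $\widehat H=\widehat F\tp F/\lambda=1+\Op(N^{-1})$, so the choice of centering is immaterial.

\emph{Bounds on the score.} For a real sequence $f$ and a $0$--$1$ sequence $\iota$, define the filter at $\theta_0$ and its $\Upsilon$-derivative by
\[
\varsigma_{t+1}=1+\epsilon(2-\iota_t)\varsigma_t+\epsilon(1+\iota_t)f_t^2,\qquad
\dot\varsigma_{t+1}=\epsilon(2-\iota_t)\dot\varsigma_t+\iota_t(f_t^2-\varsigma_t).
\]
The average $\Upsilon$-score is $S(f,\iota)=(2T)^{-1}\sum_t(f_t^2-\varsigma_t)\dot\varsigma_t/\varsigma_t^2$. Write $\iota^f_t=\one\{f_t\le0\}$. We extend $\widehat F$ and $U$ by $F$ for $t\le0$ and start the recursions in the infinite past. This changes the score by $\Op(1/T)$.

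Put $\Xi_t=\sum_{l\ge0}2^{-l}(1+f_{t-l}^2)$ and take $\epsilon\le1/32$. Iterating the recursions gives $1\le\varsigma_t\le C\Xi_t$ and $|\dot\varsigma_t|\le C\Xi_t$. Their first and second derivatives in $f_{t-l}$ are at most $C4^{-l}\Xi_t^{1/2}$, and their mixed derivatives vanish. Switching $\iota_{t-l}$ changes them by at most $C2^{-l}\Xi_t$.

Consequently, for the $t$th summand of $S$, the effect of switching $\iota_{t-l}$ and the derivative in $f_{t-l}$ are at most $C2^{-l}\Xi_t^3$. Its second derivative in $f_{t-l},f_{t-l'}$ is at most $C2^{-l-l'}\Xi_t^3$. Further, $\sigma_t^2\le\bar\sigma_t^2$, where
\[
\bar\sigma_{t+1}^2=1+2\epsilon(1+v_t^2)\bar\sigma_t^2.
\]
Thus $\E[F_t^{60}]\le C$ for small $\epsilon$. By \eqref{eq:pc}, $T^{-1}\sum_t\Xi_t^{30}=\Op(1)$ along all segments joining $F$, $U$ and $\widehat F$.

\emph{Reduction to wrong signs.} The signs of $\widehat F_t$ and $U_t$ can differ only if $|U_t|\le N^{-2/3}$ or $|\widehat F_t-U_t|\ge N^{-2/3}$. By \eqref{eq:pc}, this happens in a fraction $\Op(N^{-2/3})$ of the periods. H\"older's inequality, with exponents $10$ and $10/9$, gives
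\[
S(\widehat F,\iota^{\widehat F})=S(U,\iota^U)+\Op(N^{-3/5}).
\]
Next expand $S(F+\eta,\iota^U)$ in its first argument. The remainder is $\Op(s^2)$. In the linear term, the variables $\eta_t\one\{|\eta_t|\ge|F_t|\}$ have $L_2$ norm $O(s^{3/2})$ and contribute $\Op(s^{3/2})$. Condition on these variables, on $F$ and on all $|\eta_t|$. Then $\iota^U$ is fixed and the other $\eta_t$ have independent symmetric signs, so they contribute $\Op(sT^{-1/2})$. Hence $S(\widehat F,\iota^{\widehat F})=S(F,\iota^U)+\op(s)$.

\emph{The drift.} Evaluate the recursions at $(F,\iota^U)$. Replacing $F_t^2-\varsigma_t$ by $\sigma_t^2-\varsigma_t$ in $S$ removes a martingale of order $\Op(T^{-1/2})=\op(s)$. Moreover,
\[
\sigma_{t+1}^2-\varsigma_{t+1}=\epsilon(2-\iota_t^U)(\sigma_t^2-\varsigma_t)+\epsilon(\iota_t^F-\iota_t^U)(F_t^2-\sigma_t^2).
\]
Each of $\sigma_t^2-1$, $\varsigma_{t+1}-1$ and $\dot\varsigma_{t+1}-\iota_t^U(F_t^2-1)$ is bounded by $C\epsilon\Xi_t$. A wrong sign at $t$ requires $|v_t|\le|\eta_t|$. Therefore
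\begin{gather*}
\frac{(\sigma_{t+1}^2-\varsigma_{t+1})\dot\varsigma_{t+1}}{\varsigma_{t+1}^2}=-\epsilon\one\{F_t>0\ge U_t\}(F_t^2-1)^2+R_t,\\
|R_t|\le C\epsilon^2\Xi_t^3\sum_{l\ge0}2^{-l}\one\{|v_{t-l}|\le|\eta_{t-l}|\}.
\end{gather*}
Bound $\Xi_t$ by replacing $F_u^2$ with $\bar\sigma_u^2v_u^2$. The bound is increasing in $|v_{t-l}|$ and the indicator is decreasing in it. Chebyshev's association inequality then gives $\E|R_t|\le C\epsilon^2s$.

Given the past, $\one\{F_t>0\ge U_t\}(F_t^2-1)^2$ has mean at least $cs/\sigma_t$ and second moment at most $Cs$. Its time average therefore exceeds $cs$ with probability tending to one. By Markov's inequality,
\[
\Pp\{S(\widehat F,\iota^{\widehat F})\le-c\epsilon s\}\ge1-C\epsilon-o(1),
\]
and $1-C\epsilon>3/4$ for small $\epsilon$.

On a small neighborhood of $\theta_0$, the $\theta$-derivative of the score is bounded by $CT^{-1}\sum_t\Xi_t^3=\Op(1)$. If $\widehat\theta^{PC}$ lies in that neighborhood, the score vanishes at it, and so $|S(\widehat F,\iota^{\widehat F})|\le\Op(1)\|\widehat\theta^{PC}-\theta_0\|$. The claim follows. \qed

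\subsubsection*{Proof of Theorem \ref{thm:qml}}

Let $A$ and $\widehat A$ have rows $a_j\tp$ and $\widehat a_j\tp$. Then $AH=D$ and
\begin{equation}\label{eq:check}
\check F_t=DF_t+A\eta_t+(\widehat A-A)Z_t .
\end{equation}
By Theorem \ref{thm:rate}, $\|\widehat A-A\|=\Op(T^{-1/2-\varepsilon'})$ for some $\varepsilon'>0$.

\emph{The trimmed criterion is smooth.} Write the recursion as
\[
\varsigma_{t+1}=\delta+\{\Phi-K-\Upsilon I(f_t)\}\varsigma_t+\{K+\Upsilon I(f_t)\}(f_{jt}^2)_{j\le r}.
\]
Both coefficient matrices lie between $0$ and $\Phi$. On $\Theta$ we have $\|\Phi^l\|\le C\phi^l$ for some $\phi<1$.

Fix the signs of the window $f=(f_{t-L},\dots,f_t)$. Each coordinate of $\varsigma_t$ then has the form $b_0+\sum_{l,j}b_{lj}f_{j,t-l}^2$, with $b_0\ge c$ and all coefficients at most $C$. The coefficients are polynomials of degree at most $L+1$, with nonnegative coefficients, in the positive quantities listed in Assumption \ref{as:qml}(ii). Hence every partial derivative of $\varsigma_{jt}$, of order at most two in $\theta$ and at most two in $f$, is bounded by $CL^2\varsigma_{jt}$.

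The weight $\pi_t$ vanishes near every point at which a lagged sign changes. The $t$th summand of \eqref{eq:trim} is therefore smooth in $f$ on the whole space. The summand and its derivatives of the above orders are bounded by $T^{o(1)}(1+\|f\|^2)$.

\emph{Removing the first-step errors.} By the mean value theorem, dropping the last term of \eqref{eq:check} changes $\mathcal L$ and its first two derivatives by $\op(T^{-1/2})$, uniformly on $\Theta$. Dropping $A\eta_t$ changes them by $T^{o(1)}\Op(N^{-1/2})=\op(1)$, again uniformly.

For the gradient at $r_D(\theta_0)$, we expand to second order in $A\eta$. Given $\F_\infty$ and $\widehat P$, the stacked vector $\eta$ has mean zero and covariance of norm at most $M/N$. The linear term is thus $T^{o(1)}\Op((NT)^{-1/2})$. By the fourth moment conditions, the remainder is $T^{o(1)}\Op(N^{-1})$. Both are $\op(T^{-1/2})$.

We may therefore replace $\check F$ by $DF$. After the change of parameter $r_D^{-1}$, the likelihood terms are those of $F$, up to a constant that does not involve $\theta$. The set $r_D^{-1}(\Theta)$ contains a fixed neighborhood of $\theta_0$. It is contained in a fixed compact set $\Theta'$ satisfying Assumption \ref{as:qml}(ii).

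\emph{Removing the window and the weights.} Let $\sigma_t^2(\theta)$ be the stationary filter. Uniformly on $\Theta'$, the difference $\sigma_t^2(\theta)-\varsigma_t(\theta)$ and its first two derivatives are at most
\[
C\sum_{l\ge L}(l+1)^2\phi^l(1+\|F_{t-1-l}\|^2).
\]
The mean of this bound decays faster than any power of $T$. The maxima over $t\le T$ of $\|F_t\|^2$ and of the filters and their derivatives are $\Op(T)$. Hence the window can be removed at cost $\op(T^{-1})$.

For the first two $\theta$-derivatives, we similarly have
\[
\sup_{\Theta'}\frac{|\partial\sigma_{jt}^2(\theta)|+|\partial^2\sigma_{jt}^2(\theta)|}{\sigma_{jt}^2(\theta)}\le C\sum_{l\ge0}(l+1)^2\min\{1,\phi^l(1+\|F_{t-1-l}\|^2)\}.
\]
This bound has all moments, because $\E[\min(1,X)^p]\le\E[X]$ for $X\ge0$ and $p\ge1$. So $\ell_t$ and its first two derivatives have integrable envelopes. The score $\nabla\ell_t(\theta_0)=\frac12\sum_j(v_{jt}^2-1)\nabla\log\sigma_{jt}^2$ is a square integrable martingale difference.

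The weight $\pi_t$ is $\G_{t-1}$-measurable, and $\Pp(\pi_t\ne1)\le CL\tau\to0$. By uniform integrability, setting $\pi_t=1$ and restoring the first $2m+L$ terms changes the criterion and its Hessian by $\op(1)$ uniformly. By the martingale property, it changes the gradient at $\theta_0$ by $\op(T^{-1/2})$.

\emph{Identification.} The inequality $\log x+1/x\ge1$ shows that $\E[\ell_t(\theta)]\le\E[\ell_t(\theta_0)]$, with equality only if $\sigma_t^2(\theta)=\sigma_t^2$ almost surely. In that case, $\dot\theta=\theta-\theta_0$ satisfies
\begin{equation}\label{eq:id}
\dot\delta+\dot\Phi\sigma_t^2+\{\dot K+\dot\Upsilon I(v_t)\}\diag(v_{jt}^2-1)_{j\le r}\,\sigma_t^2=0\quad\text{a.s.}
\end{equation}
If $\mathcal I\dot\theta=0$, the derivative of the filter in direction $\dot\theta$ vanishes, and differentiating the recursion again gives \eqref{eq:id}. Varying $v_t$ within orthants forces $\dot K=\dot\Upsilon=0$. On $\{v_{t-1}>0\}$, the vector $\sigma_t^2$ has a conditional density, since $K$ is nonsingular. Hence $\dot\Phi=0$ and $\dot\delta=0$.

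Thus $\theta_0$ is the unique maximizer and $\mathcal I=-\E[\nabla^2\ell_t(\theta_0)]$ is nonsingular. The uniform ergodic theorem gives consistency. A mean value expansion of the first-order condition and the martingale central limit theorem complete the proof. \qed

\section{Auxiliary lemmas}

The conditions of Theorem \ref{thm:rate} are in force.

\begin{lemma}\label{lem:pilot}
With probability tending to one, the singular values of $H$ lie in $[(2M)^{-1/2},M^{1/2}]$.
\end{lemma}

\begin{proof}
Write the first $m$ observations as $X_0=F_0\Lambda\tp+E_0$. By Assumption \ref{as:panel}(iii),
\[
\E\|E_0\|^4\le\sum_{s,t\le m}\E[(e_s\tp e_t)^2]\le C(N^2m+Nm^2),
\]
so $\|E_0\|=\op(\sqrt{Nm})$. For large $R$, the mean of $F_tF_t\tp\one\{\|F_t\|\le R\}$ is positive definite. By the ergodic theorem, the smallest singular value of $F_0$ eventually exceeds $c\sqrt m$.

The $(r+1)$th singular value of $X_0$ is at most $\|E_0\|$. Hence $\|F_0\Lambda\tp(I_N-\widehat P\widehat P\tp)\|\le2\|E_0\|$. The positive semidefinite matrix $\Lambda\tp\Lambda/N-H\tp H$ is therefore $\op(1)$.
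\end{proof}

\begin{lemma}\label{lem:slab}
For $R,x>0$, nonzero $b\in\R^r$, and $\vartheta=(a,c)$ with $\|a\|=1$,
\begin{align}
\operatorname{Leb}\{w:\|w\|\le R,\ |b\tp\bar w|\le x\}&\le C_R\,x/\|b\|,\label{eq:slab}\\
\operatorname{Leb}\{w:\|w\|\le R,\ |a\tp z_w-c|\le x\}&\le C_R\,x/d_j(\vartheta).\label{eq:slab2}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:slab}, we may assume $\|b\|=1$ and $x<1/2$. If $\|b_1\|\le1/(4R+4)$, the set is empty. Otherwise it lies in a slab of width $2x/\|b_1\|$.

For \eqref{eq:slab2}, apply \eqref{eq:slab} with $b_0=c_ja\tp a_j-c$ and $b_1=V\tp a$. Changing the sign of $\vartheta$ if necessary, assume $a\tp a_j\ge0$. Then $\|a-a_j\|\le\sqrt2\|b_1\|$ and $|c-c_j|\le|b_0|+|c_j|\|a-a_j\|$, so $d_j(\vartheta)\le C\|b\|$.
\end{proof}

\begin{lemma}\label{lem:local}
For fixed $B$ and $h_0\le h\le\bar h$, we have $\E\|\mathcal R_h\|_B\le C_B\{h+(Th)^{-1/2}\}$ and
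\begin{equation}\label{eq:pred}
\E\Big\|\frac1n\sum_t\E[\xi_t\mid\G_{t-1}]-\Gamma_h\Big\|_B\le C_B\Big\{h+\Big(\frac{\log N}T\Big)^{1/2}\Big\}.
\end{equation}
Let $\Pi(u)=\Pp(a_j\tp\eta_t<hu\mid\widehat P)$. If $Th\to\infty$, then, uniformly on $\|b\|\le B$,
\begin{equation}\label{eq:second}
\frac hn\sum_t\nabla\xi_t(b)\nabla\xi_t(b)\tp=\mathcal S(b)+\op(1),
\end{equation}
where
\[
\mathcal S(b)=\iint k'(u-b\tp\bar w)^2\,\bar w\bar w\tp\big[\bar q_2^+(w)\Pi(u)+\bar q_2^-(w)\{1-\Pi(u)\}\big]\,du\,dw .
\]
\end{lemma}

\begin{proof}
We use Sobolev's inequality: $\|\cdot\|_B$ is bounded by a constant times the sum of the $L_2$ norms, on the ball, of the derivatives of order at most $r+3$.

\emph{Step 1.} Let $\one_t$ be the indicator that $Z_t\in\operatorname{supp}\omega$ and $|a_j\tp Z_t-c_j|\le C_Bh$. By \eqref{eq:arg} and Assumption \ref{as:jump}(i), each derivative of fixed order satisfies
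\begin{equation}\label{eq:env}
|\partial^\alpha\xi_t(b)|\le Ch^{-1}\one_t,\qquad \E[\one_t\mid\G_{t-1}]\le Ch .
\end{equation}
The variables $\partial^\alpha\xi_t-\E[\partial^\alpha\xi_t\mid\G_{t-1}]$ are $\G_{t+1}$-measurable. They are therefore uncorrelated at lags of two or more, and their second moments are at most $C/h$. Hence the expected $\|\cdot\|_B$ norm of $n^{-1}\sum_t(\xi_t-\E[\xi_t\mid\G_{t-1}])$ is at most $C(Th)^{-1/2}$.

\emph{Step 2.} With $z=z_w+hua_j$,
\[
\E[\xi_t(b)\mid\G_{t-1}]=\iint k\Big(\frac{u-b\tp\bar w}{(1+h^2\|b_1\|^2)^{1/2}}\Big)\,\omega(z)\,\tilde q_{t,1}(z-\eta_t;\eta_{t+1})\,du\,dw .
\]
The integral is over a bounded set, and $b$ enters only through $k$. Dropping the denominator costs $O(h^2)$ in $\|\cdot\|_B$.

The point $z-\eta_t$ is within $Ch+\|\eta_t\|$ of $z_w$. It lies on the positive side of boundary $j$ exactly when $u>a_j\tp\eta_t/h$. By \eqref{eq:slab2}, no other boundary comes that close to $z_w$, except for $w$ in a set of measure $C(h+\|\eta_t\|)$. Replace $\omega\tilde q_{t,1}$ by $q^+_{t,1}(w)$ or $q^-_{t,1}(w)$ according to the side. The cost in $\|\cdot\|_B$ is at most
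\[
C(h+\|\eta_t\|+\|\eta_{t+1}\|).
\]
This follows from Assumption \ref{as:jump}(ii) if $\|\eta_t\|\le1$, and from boundedness otherwise. The mean of the cost is at most $Ch$. Since $k=-\kappa'$ and $\kappa$ is even, integrating out $u$ leaves
\[
\int J_t(w)\,\kappa(b\tp\bar w-a_j\tp\eta_t/h)\,dw .
\]

\emph{Step 3.} Given $\F_\infty$ and $\widehat P$, the last expression and its derivatives are bounded functions of $e_t$. The time average of their conditional means is $\Gamma_h$, or the corresponding derivative. Their covariances at lag $l\ge1$ are at most $C\min\{1,\beta(l)\}$, and these bounds sum to at most $C\log N$. This proves \eqref{eq:pred}. The first claim follows because
\[
(\log N/T)^{1/2}\le T^{-1/3}\le h+(Th)^{-1/2}.
\]

For \eqref{eq:second}, apply the same three steps to $h\nabla\xi_t\nabla\xi_t\tp$. It also satisfies \eqref{eq:env}, and it involves $k'^2$, $\omega^2$ and $q_{t,2}$ in place of $k$, $\omega$ and $q_{t,1}$. This gives $\mathcal S(b)$ with $n^{-1}\sum_tq_{t,2}^\pm$ in place of $\bar q_2^\pm$. Lemma \ref{lem:curv}(a), whose proof does not use the present lemma, finishes the argument.
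\end{proof}

\begin{lemma}\label{lem:curv}
(a) For $i=1,2$, $\int|n^{-1}\sum_tq_{t,i}^\pm-\bar q_i^\pm|\,dw=\op(1)$. The function $J$ is supported in a fixed ball, $0\le J\le C$, and $\int J\ge c$.

(b) For $h\ge h_0$, $\kappa_h$ has a unique maximizer $v_h$, with $|v_h|\le1/4$ and $\kappa_h''(v_h)\le-c$. If $e_t$ is symmetric, then $v_h=0$.

(c) Let $b_h^*=(v_h,0\tp)\tp$. With probability tending to one, for all $h\in[h_0,\bar h]$ and $b\in\R^r$,
\[
\Gamma_h(b_h^*)\ge c,\qquad \Gamma_h(b_h^*)-\Gamma_h(b)\ge c\min(\|b-b_h^*\|^2,1).
\]
Here and throughout, the bump $\kappa$ is taken to be nonnegative. Then also $\inf_{h,b}\Gamma_h(b)\ge-\op(1)$.
\end{lemma}

\begin{proof}
(a) Fix $G$ and a point of $\mathcal B_j$ that lies on no other boundary. The one-sided limits of $q_{t,i}(\cdot\,;G,0)$ at that point are bounded stationary ergodic sequences, so their averages converge in $L_1$. Dominated convergence allows us to integrate over a bounded part of $\mathcal B_j$. The Lipschitz condition makes the convergence uniform over bounded $G$, so it holds at $G=H$.

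By Assumption \ref{as:jump}(ii)--(iv), $J\ge0$, and $\int J$ is a positive continuous function of $H$. It is therefore bounded below on the compact range of $H$.

(b) The $C^2(\R)$ distance between $\kappa_h$ and $\kappa$ is at most $C\,\E[|a_j\tp\eta_t|\mid\widehat P]/h\le C\sqrt M/C_0$, where $C$ depends only on $\kappa$. For large $C_0$, the function $\kappa_h$ is thus uniformly strictly concave on a small fixed interval around zero, and uniformly below $\kappa_h(0)$ outside it. This gives the first claims, $\kappa_h(v_h)\ge1/2$, and
\begin{equation}\label{eq:shape}
c\min\{(v-v_h)^2,1\}\le\kappa_h(v_h)-\kappa_h(v)\le C\min\{(v-v_h)^2,1\}.
\end{equation}
Under symmetry $\kappa_h$ is even, so $v_h=0$ by uniqueness.

(c) By (a) and \eqref{eq:slab}, at least half of the mass of $J$ lies where $|(b-b_h^*)\tp\bar w|\ge c\|b-b_h^*\|$. With $J$ in place of $n^{-1}\sum_tJ_t$, the claims therefore follow from $\kappa_h\ge0$, $\kappa_h(v_h)\ge1/2$ and the lower bound in \eqref{eq:shape}. By (a), this substitution changes $\Gamma_h$ by $\op(1)$. By the upper bound in \eqref{eq:shape}, it changes $\Gamma_h(b_h^*)-\Gamma_h(b)$ by $\op(1)\min(\|b-b_h^*\|^2,1)$. Both errors are uniform in $h$ and $b$.
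\end{proof}

\begin{lemma}\label{lem:global}
$\sup_\vartheta|Q_{\bar h}(\vartheta)|\min\{1,\min_jd_j(\vartheta)\}=\Op(\bar h)$.
\end{lemma}

\begin{proof}
Write $h=\bar h\ge1/\log T$. The criterion vanishes for large $|c|$, and the derivatives of its summands in $\vartheta$ are bounded by powers of $\log T$. As in Step 1 of Lemma \ref{lem:local}, replacing the summands by their conditional means given $\G_{t-1}$ costs $\Op(T^{-1/2}\log^CT)=\op(h)$, uniformly in $\vartheta$.

The function $h^{-1}k((a\tp z-c)/h)$ is minus the derivative of $z\mapsto\kappa((a\tp z-c)/h)$ in direction $a$. If $\|\eta_t\|\le1$, integrate by parts against $\omega(z)\tilde q_{t,1}(z-\eta_t;\eta_{t+1})$ on each cell. The interior terms have bounded integrands supported in a slab of width $2h$, so they total $O(h)$. The surface term on boundary $j$ is at most
\[
C\operatorname{Leb}\{w:\|w\|\le C,\ |a\tp z_w-c|\le h+\|\eta_t\|\}\le C(h+\|\eta_t\|)/d_j(\vartheta),
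\]
by \eqref{eq:slab2}. If $\|\eta_t\|>1$, the conditional mean is at most $C\le C\|\eta_t\|$ in absolute value. Averaging over $t$ and using $n^{-1}\sum_t\|\eta_t\|=\Op(h)$ proves the lemma.
\end{proof}

\end{document}
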